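# Limits of random subsampling for an elliptic inverse problem with nonnegative interior sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Li, Nair and Stechmann proposed to make an inverse problem with $r$ measurements well conditioned by keeping only $m$ randomly chosen parameters. They suggested that $m$ can be proportional to $r$. Their test case is the recovery of a conductivity from interior sources and detectors.

How large can $m$ be in that problem if the experiment is designed optimally? We work in the fine-mesh limit, with a smooth domain in $\mathbb R^d$ and a smooth conductivity. We allow all bounded nonnegative sources and detectors that keep half of their mass in a fixed interior region. If each is also measured against itself, the best condition number attainable with failure probability $\eta$ has order $1+\eta^{-2/d}m^{1/2+4/d}r^{-3/2}$, for large $m\le r^{1-\varepsilon}$ and $1/r\le\eta\le1/2$. At fixed $\eta$, such designs can therefore keep the condition number bounded exactly up to $m\asymp r^{3/5}$ in the plane and $m\asymp r^{9/11}$ in three dimensions. Without the self-measurements, $m\le r^{2/3+o(1)}$ is still necessary in the plane.

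## 1. Introduction

A conductivity $\sigma$ in a domain $\Omega\subset\mathbb R^d$ can be probed by placing a source $S_a$ inside the domain and averaging the resulting potential against a detector $S_b$:
$$
\mathcal Lu_a:=-\nabla\cdot(\sigma\nabla u_a)=S_a\ \text{ in }\Omega,\qquad u_a|_{\partial\Omega}=0,\qquad \mathcal M_{ab}[\sigma]=\int_\Omega u_aS_b .
$$
The derivative of $\mathcal M_{ab}$ with respect to $\sigma(x)$ is $-\nabla u_a(x)\cdot\nabla u_b(x)$. Suppose a set $E$ of $r$ pairs $(a,b)$ is measured and fitted by least squares. At the ground truth, the Hessian of the loss has the kernel
$$
H(x,x')=\Phi(x)\cdot\Phi(x'),\qquad \Phi(x)=\big(\nabla u_a(x)\cdot\nabla u_b(x)\big)_{(a,b)\in E}. \tag{1}
$$
On a mesh with $N>r$ nodes, this gives a singular matrix $\mathbf H^N$. Jin, Li, Nair and Stechmann [1] restrict it to $m$ uniformly random nodes and study the condition number of the submatrix.

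### 1.1 Motivation and objective

Under a coherence hypothesis on $\mathbf H^N$, and with comparable diagonal entries, the guarantee in [1] takes the form
$$
\mathbb P(\mathrm{cond}\le Cr)\ge 1-1/r. \tag{2}
$$
That paper concludes that $m$ may grow linearly in $r$. Since $N$ does not appear in (2), it also proposes to pass to $N=\infty$.

The hypothesis does not survive this limit. It requires
$$
m\le \frac1{149e^{1/2}\log r}\left(\frac{\min_i\mathbf H^N_{ii}}{\max_{i\ne i'}|\mathbf H^N_{ii'}|}\right)^2 .
$$
On a fine mesh, adjacent nodes have almost the same vector $\Phi(x)$, so the right side is below one. The conclusion might nevertheless hold for well-chosen sources and detectors. We therefore ask:

> *On a fine mesh, how many random parameters can the best design of $r$ measurements resolve?*

A first guess is $\sqrt r$. If each measurement watches one of $r$ cells, two samples share a cell once $m\approx\sqrt r$. For the designs considered below, the answer in two and three dimensions lies strictly between $\sqrt r$ and $r$.

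### 1.2 Strategy and main results

The sources and detectors in [1] are positive profiles centered in the interior. We keep these two features and allow any shape. A design is called *reflexive* if each profile is also measured against itself. Any design can be made reflexive by at most tripling $r$.

**Theorem (summary of Theorem 1).** *Let $\Omega$ and $\sigma$ be smooth and $N=\infty$. Let $m\le r^{1-\varepsilon}$ be large and $1/r\le\eta\le1/2$. Among reflexive designs of nonnegative interior sensors, the least condition number attainable with probability $1-\eta$ is, up to factors independent of $m,r,\eta$,*
$$
1+\eta^{-2/d}\,m^{1/2+4/d}\,r^{-3/2}.
$$

For this class of designs there are three consequences.

1. At fixed $\eta$, a bounded condition number is attainable if and only if $m=O(r^{3/5})$ when $d=2$, and $m=O(r^{9/11})$ when $d=3$.
2. In the plane, (2) is attainable if and only if $m=O(r^{3/5})$.
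3. In three dimensions, (2) is attainable for all $m\le r^{1-\varepsilon}$. The lower bound holds for larger $m$ too, and shows that the threshold $Cr$ cannot be replaced by $o(r)$ when $m\asymp r$.

Theorem 2 drops reflexivity. It shows that, in the plane, (2) still forces $m=O((r\log r)^{2/3})$.

The following picture explains the exponents. To see details of size $\rho$, spread each sensor over many balls of radius about $\rho$ that fill a fraction $1/r$ of the domain. A unit field on each ball costs total mass $1/(r\rho)$. Positive mass does not cancel, so it adds a background of size $(r\rho)^{-2}$ to the $m\times r$ sensitivity matrix. This background has bounded norm only if $\rho\gtrsim(m/r^3)^{1/4}$. The closest two samples are about $m^{-2/d}$ apart, which suggests a condition number of $1+(\rho m^{2/d})^2$.

### 1.3 Literature review

***Random submatrices.*** The analysis in [1] builds on Tropp [2], whose bounds were refined by Chrétien and Darses [3]. These results need small coherence. Schnass [4] treats coherent dictionaries by rejecting coherent samples. We keep uniform sampling and optimize over the matrices that the equation can produce.

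***Finite measurements and experimental design.*** Alberti, Poletti, Sanna and Santacesaria [5] show that $2m+1$ random measurements identify $m$ parameters in an injective analytic problem, without a stability estimate. The instability theorems of Mandache [6] and Rondi [7] concern boundary data, whereas our sensors may lie on top of the unknowns. Randomized selection of measurements is studied in [8, 9]. We know of no earlier bounds, optimized over sensor shapes, for the problem considered here.

***Techniques.*** Lemma 3 is a standard Calderón–Zygmund estimate; see [10] for closely related results on potentials of measures. That nonnegative entries force a large top singular value is familiar from compressed sensing [11]. Our construction uses coprime periods as in the Chinese remainder sieve [12], nonradiating sources [13], and Lagrange interpolation within clusters as in [14].

### Organization of the paper

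Section 2 states the theorems and derives them from six lemmas. Section 3 proves the lemmas, except for the Calderón–Zygmund estimate, which is in the appendix. Section 4 lists what remains open.

## 2. Main results

### 2.1 Problem formulation

Let $d\ge2$. Let $\Omega\subset\mathbb R^d$ be bounded, connected and smooth, and let $\sigma\in C^\infty(\overline\Omega)$ be positive. Fix
$$
K=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge\delta_0\},
$$
where $\delta_0>0$ is small enough that $\partial K$ is smooth and $|K|\ge\frac34|\Omega|$.

**Definition.** A *sensor* is a nonnegative $S\in L^\infty(\Omega)$ with $\int_KS\ge\frac12\int_\Omega S>0$. A *design of size $r$* is a finite family of sensors $(S_a)$ together with a nonempty set $E$ of at most $r$ pairs of labels. It is *reflexive* if $(a,a)\in E$ for every $a$. We write $M_a=\int_\Omega S_a$.

Draw $x_1,\dots,x_m$ independently and uniformly from $\Omega$. Let $\mathbf\Phi_s$ have the rows $\Phi(x_i)$ from (1), and put
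$$
\mathbf H_s=\mathbf\Phi_s\mathbf\Phi_s^\top\in\mathbb R^{m\times m}.
$$
Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_m$. We set $\mathrm{cond}(\mathbf H_s)=\lambda_1/\lambda_m$, read as $\infty$ if $\lambda_m=0$. For a fixed design $\Phi$ is continuous, so $\mathbf H_s$ is the limit in law of the subsampled Hessian of [1] as a uniform mesh is refined.

Constants $c,C,m_0$ depend only on $\Omega,\sigma,K$. In the upper bound they may also depend on $\varepsilon$. We use three classical estimates, in which $G$ is the Dirichlet Green function of $\mathcal L$:
$$
|\nabla_x^n\nabla_y^{n'}G(x,y)|\le C|x-y|^{2-d-n-n'}\qquad(n=1,2;\ n'=0,1), \tag{3}
$$
$$
\big|\{|\nabla\mathcal L^{-1}g|>\alpha\}\big|\le C(\|g\|_1/\alpha)^{d/(d-1)}, \tag{4}
$$
$$
\|\nabla^2\mathcal L^{-1}g\|_2\le C\|g\|_2. \tag{5}
$$
Estimate (3) is in [15]. It implies (4) by the weak-type bound for Riesz potentials [16, Ch. V]. For (5), see [17, Ch. 8].

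### 2.2 Optimal conditioning of the Hessian

Set
$$
\Gamma=\eta^{-2/d}\,m^{1/2+4/d}\,r^{-3/2}.
$$

**Theorem 1.**

**(a)** *For every reflexive design of size $r$, every $m\ge m_0$ and every $0<\eta\le1/2$,*
$$
\mathbb P\big(\mathrm{cond}(\mathbf H_s)>c\,\Gamma\big)>\eta .
$$

**(b)** *Let $0<\varepsilon<1$. For all sufficiently large $r$ and every $m\le r^{1-\varepsilon}$, there is a reflexive design of size $r$ such that*
$$
\mathbb P\big(\mathrm{cond}(\mathbf H_s)>C_\varepsilon(1+\Gamma)\big)\le\eta\qquad\text{for all }1/r\le\eta\le1/2 .
$$

The design in (b) is explicit and deterministic. As usual in locally optimal design, it depends on the conductivity at which the Hessian is evaluated. The lower bound allows the same dependence.

**Theorem 2.** *Let $d=2$. For every design of size $r$, reflexive or not, every $m\ge m_0$ and every $0<\eta\le1/2$,*
$$
\mathbb P\left(\mathrm{cond}(\mathbf H_s)>\frac{c\,m^3}{\eta\,r^2\log^2m}\right)>\eta .
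$$

Neither lower bound depends on the number, width, smoothness or relative strength of the sensors.

### 2.3 Proof ingredients

Fix a ball $B$ of radius $t_0$ whose concentric enlargement satisfies $\overline{4B}\subset\Omega$. For $t\le t_0$, let
$$
\mathcal P_t=\{(x,x+h):x\in B,\ |h|\le t\}.
$$
The first three lemmas produce two nearly equal rows of $\mathbf\Phi_s$.

**Lemma 3.** *Let $S\in L^\infty(\Omega)$ have any sign, and let $u=\mathcal L^{-1}S$. For $0<|h|\le t_0$ and $\alpha>0$,*
$$
\big|\{x\in B:|\nabla u(x+h)-\nabla u(x)|>\alpha|h|\}\big|\le C\|S\|_1/\alpha .
$$

**Lemma 4.** *Let $0<p<2$. Suppose finitely many nonnegative random variables satisfy $\mathbb P(f_j>\alpha)\le(a_j/\alpha)^p$ for all $\alpha>0$. Then, with probability at least $1/2$,*
$$
\sum_j f_j^2\le C_p\Big(\sum_j a_j^p\Big)^{2/p}.
$$

**Lemma 5.** *There is a constant $A$ with the following property. Let $m\ge m_0$, $0<\eta\le1/2$ and $t=(A\eta/m^2)^{1/d}$. Suppose $\mathcal G\subset\mathcal P_t$ has at least half the measure of $\mathcal P_t$. Then, with probability at least $1.2\eta$, some pair $(x_i,x_{i'})$ with $i<i'\le m/2$ lies in $\mathcal G$.*

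The next lemma is the only place where the lower bounds use positivity.

**Lemma 6.** *For $m\ge m_0$, each bound below holds on an event of probability at least $0.9$ that depends only on the $x_i$ with $i>m/2$.*

**(a)** *For a reflexive design, $\lambda_1\ge cm\sum_aM_a^4$.*

**(b)** *For any design in $d=2$, $\lambda_1\ge cm(\log m)^{-2}\sum_{(a,b)\in E}M_a^2M_b^2$.*

For the upper bound, define
$$
\rho=(m/r^3)^{1/4},\qquad \pi_i=\prod_{i'\ne i}\min\big(1,|x_i-x_{i'}|/\rho\big).
$$

**Lemma 7.** *Under the assumptions of Theorem 1(b), there is a reflexive design of size $r$ for which, with probability at least $1-1/(2r)$,*
$$
\lambda_1\le C\qquad\text{and}\qquad\lambda_m\ge c\min_i\pi_i^2 .
$$

**Lemma 8.** *Under the same assumptions, for $1/r\le\eta\le1/2$, we have $\min_i\pi_i^d\ge c\min\{1,\eta/(m^2\rho^d)\}$ with probability at least $1-\eta/2$.*

**Proof of Theorem 1.** (a) Let $W^2=\sum_aM_a^4$. Let $n_a$ count the occurrences of $a$ in the pairs of $E$, with $(a,a)$ counting twice. Then $\sum_a n_a\le2r$, and reflexivity implies that there are at most $r$ sensors.

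Take $t$ from Lemma 5, and put $\Delta_a=|\nabla u_a(x)-\nabla u_a(x')|$. For $(x,x')$ uniform in $\mathcal P_t$, Lemma 3 gives
$$
\mathbb P(\Delta_a>\alpha)\le CtM_a/\alpha. \tag{6}
$$
Apply Lemma 4 with $p=1$, and then Cauchy–Schwarz twice. On a set $\mathcal G$ of at least half the measure of $\mathcal P_t$,
$$
\sum_an_a\Delta_a^2\le Ct^2\Big(\sum_a\sqrt{n_a}\,M_a\Big)^2\le Ct^2r\sum_aM_a^2\le Ct^2r^{3/2}W. \tag{7}
$$

The events of Lemmas 5 and 6(a) are independent, so both occur with probability at least $1.08\eta$. Suppose they do, and let $(x,x')=(x_i,x_{i'})\in\mathcal G$.

By reflexivity, $|\nabla u_a|^2$ at any sample is an entry of $\mathbf\Phi_s$. Hence $|\nabla u_a|\le\lambda_1^{1/4}$ at both $x$ and $x'$, and
$$
|\Phi_{ab}(x)-\Phi_{ab}(x')|\le\lambda_1^{1/4}(\Delta_a+\Delta_b).
$$
Testing $\mathbf H_s$ on $(e_i-e_{i'})/\sqrt2$ and using (7) gives
$$
\lambda_m\le\tfrac12|\Phi(x)-\Phi(x')|^2\le\lambda_1^{1/2}\sum_an_a\Delta_a^2\le C\lambda_1^{1/2}t^2r^{3/2}W .
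$$
Since $\lambda_1^{1/2}\ge c\sqrt m\,W$, we obtain $\mathrm{cond}(\mathbf H_s)\ge c\sqrt m\,t^{-2}r^{-3/2}$. This is a constant multiple of $\Gamma$.

(b) By Lemmas 7 and 8, outside an event of probability at most $1/(2r)+\eta/2\le\eta$,
$$
\mathrm{cond}(\mathbf H_s)\le C\big(1+\rho^2(m^2/\eta)^{2/d}\big)=C(1+\Gamma).\qquad\square
$$

**Proof of Theorem 2.** Keep $t$ and $\Delta_a$ as above. For $j=(a,b)\in E$, put $w_j=M_aM_b$. We have
$$
|\Phi_j(x)-\Phi_j(x')|\le\Delta_a|\nabla u_b(x)|+\Delta_b|\nabla u_a(x')| .
$$
For a uniform pair in $\mathcal P_t$, both $x$ and $x'$ have density at most $1/|B|$. If $\Delta_a|\nabla u_b|>\alpha tw_j$, then $\Delta_a>\alpha^{2/3}tM_a$ or $|\nabla u_b|>\alpha^{1/3}M_b$. So (4) and (6) give
$$
\mathbb P\big(|\Phi_j(x)-\Phi_j(x')|>\alpha tw_j\big)\le C\alpha^{-2/3}.
$$
By Lemma 4 with $p=2/3$ and Hölder's inequality, at least half of $\mathcal P_t$ satisfies
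$$
|\Phi(x)-\Phi(x')|^2\le Ct^2\Big(\sum_jw_j^{2/3}\Big)^3\le Ct^2r^2\sum_jw_j^2 .
$$
Lemmas 5 and 6(b) now give $\mathrm{cond}(\mathbf H_s)\ge cm/(t^2r^2\log^2m)$ with probability at least $1.08\eta$. Substitute $t^2=A\eta/m^2$. $\square$

## 3. Details of the proofs

### 3.1 Probability estimates, Lemmas 4, 5 and 8

**Proof of Lemma 4.** If $\sum f_j^2>\alpha^2$, then $\sum\min(f_j,\alpha)^2\ge\alpha^2$. By Markov's inequality, this has probability at most
$$
\alpha^{-2}\sum_j\int_0^\alpha2y(a_j/y)^p\,dy=\frac2{2-p}\sum_j(a_j/\alpha)^p .
$$
Choose $\alpha$ to make the right side equal to $1/2$. $\square$

**Proof of Lemma 5.** Let $Z$ count the pairs in question. Then $\mathbb EZ\ge cm^2t^d$. Disjoint pairs are independent, and two pairs sharing one index both lie in $\mathcal P_t$ with probability at most $Ct^{2d}$. Thus $\operatorname{Var}Z\le\mathbb EZ+Cm^3t^{2d}$, and
$$
\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\Big(1+\frac Cm+\frac C{A\eta}\Big)^{-1}.
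$$
Take $A=4C$. For large $m$ we have $t\le t_0$, and the right side is at least $1.2\eta$. $\square$

**Proof of Lemma 8.** Condition on $x_i$. The variables $\min(1,|x_i-x_{i'}|/\rho)^d$ are independent. On $(0,1)$ they have density at most $b=|B(0,1)|\rho^d/|\Omega|$.

For $0<\tau\le1$, put $L=1+\log(1/\tau)$. The set $\{y\in(0,1)^n:y_1\cdots y_n<\tau\}$ has volume
$$
\tau\sum_{j=0}^{n-1}\frac{\log^j(1/\tau)}{j!}\le\tau L^{n-1}.
$$
Summing over the possible sets of factors smaller than one gives
$$
\mathbb P(\pi_i^d<\tau)\le\sum_{n\ge1}\frac{(mb)^n}{n!}\,\tau L^{n-1}\le mb\tau e^{mbL}.
$$
Take $\tau=\min\{1,\eta/(4m^2b)\}$. Then $L=O(\log r)$, while $mb\le Cm\rho^2=C(m/r)^{3/2}\le Cr^{-\varepsilon}$. So $e^{mbL}\le2$ for large $r$. A union bound over $i$ finishes the proof. $\square$

### 3.2 The largest eigenvalue, Lemma 6

**Proof of part (a).** Fix a nonnegative $\zeta\in C_c^\infty(\Omega)$ equal to one on $K$. Then
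$$
\tfrac12M_a\le\int\zeta S_a=\int\sigma\nabla\zeta\cdot\nabla u_a\le C\int|\nabla u_a| .
$$
By (4), there is a constant $C_1$ such that $g_a=\min(|\nabla u_a|,C_1M_a)$ still has integral at least $cM_a$. Hence $\int g_a^2\ge cM_a^2$.

With $W^2=\sum_aM_a^4$, the function $Y=W^{-2}\sum_aM_a^2g_a^2$ takes values in $[0,C_1^2]$ and has mean at least $c$. By Chebyshev's inequality, $\sum_{i>m/2}Y(x_i)^2\ge cm$ with probability at least $0.9$.

Let $v$ be the unit vector with entry $M_a^2/W$ at $(a,a)$ and zero elsewhere. Then $(\mathbf\Phi_sv)_i\ge WY(x_i)$, so $\lambda_1\ge cmW^2$. $\square$

**Proof of part (b).** The columns can now change sign, so we sum them over small squares. In Steps 1 and 2, $u$ and $v$ are the potentials of two sensors $S,S'$ of mass one. All estimates are uniform in these sensors.

*Step 1: there is $c_1>0$ with $|\{\nabla u\cdot\nabla v\ge c_1\}|\ge c_1$.*

Otherwise there are potentials $u_n,v_n$ for which $(\nabla u_n\cdot\nabla v_n)_+\to0$ in measure. By (3), the map $y\mapsto\nabla_xG(\cdot,y)$ is continuous from $\overline\Omega$ to $L^1$. The closed convex hull of its range is therefore compact, and it contains $\nabla u_n$ and $\nabla v_n$. Along a subsequence, $u_n\to u_*$ and $v_n\to v_*$ in $W^{1,1}_0$, with $\nabla u_*\cdot\nabla v_*\le0$ almost everywhere.

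Let $w=\mathcal L^{-1}1$. Hopf's lemma gives $G(x,y)\ge c\operatorname{dist}(x,\partial\Omega)$ for $y\in K$, so $\min(u_n,1)\ge cw$. Moreover, $\min(u_n,1)$ is a supersolution, and
$$
\int\sigma|\nabla\min(u_n,1)|^2=\int(\mathcal Lu_n)\min(u_n,1)\le1.
$$
The same holds for $v_n$. Thus $\bar u=\min(u_*,1)$ and $\bar v=\min(v_*,1)$ are supersolutions in $H^1_0$, both at least $cw$. Testing $\bar v$ against $\bar u-cw\ge0$ yields
$$
\int\sigma\nabla\bar u\cdot\nabla\bar v\ge c\int\sigma\nabla w\cdot\nabla\bar v=c\int\bar v>0 .
$$
But $\nabla\bar u\cdot\nabla\bar v=1_{\{u_*<1,\,v_*<1\}}\nabla u_*\cdot\nabla v_*\le0$, a contradiction.

*Step 2: sums over good squares.*

By Step 1 and (4), for a large constant $C_1$ the set
$$
X=\{\nabla u\cdot\nabla v\ge c_1,\ |\nabla u|\le C_1,\ |\nabla v|\le C_1\}
$$
has area at least $c_1/2$. Let $\delta=1/\log m$, and consider the squares of a fixed grid of side $\delta$ that lie in $\Omega$. For such a square $Q$, with center $z$, put
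$$
V(Q)=\int\frac{(S+S')(y)}{(\delta+|y-z|)^2}\,dy .
$$
Then $\sum_Q\delta^2V(Q)\le C\log(1/\delta)$. Call $Q$ *good* if $|X\cap Q|\ge c_2|Q|$ and $V(Q)\le C_2\log(1/\delta)$. For small $c_2$, large $C_2$ and large $m$, the good squares cover at least half of $X$. So there are at least $c\delta^{-2}$ of them.

Fix a good $Q$. The parts of $S,S'$ inside $3Q$ have mass at most $C\delta^2V(Q)$. By (3), the gradients generated by the remaining parts oscillate on $Q$ by at most $C\delta V(Q)$. Let $p,p'$ be the values of these gradients at $z$, and put $f=|\nabla u-p|+|\nabla v-p'|$. Applying (4) to the inner parts gives
$$
|\{x\in Q:f>\alpha\}|\le|Q|(\tau/\alpha)^2,\qquad \tau=C\delta\log(1/\delta). \tag{8}
$$
In particular, $f\le C\tau$ at some point of $X\cap Q$. For large $m$ this gives $p\cdot p'\ge c_1/2$ and $|p|,|p'|\le2C_1$. Hence
$$
\nabla u\cdot\nabla v\ge c_1/2-C(f+f^2)\quad\text{on }Q.
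$$

Let $I_Q=\{i>m/2:x_i\in Q\}$. With probability $1-o(1)$ as $m\to\infty$, we have $|I_Q|\ge cm\delta^2$. By (8), the probability that $f(x_i)>\sqrt m$ for some $i\in I_Q$ is at most $\tau^2$. Also,
$$
\mathbb E\sum_{i\in I_Q}\big((f+f^2)1_{\{f\le\sqrt m\}}\big)(x_i)\le Cm\delta^2(\tau+\tau^2\log m)=o(m\delta^2).
$$
Markov's inequality shows that, with probability $1-o(1)$,
$$
\sum_{i\in I_Q}\nabla u(x_i)\cdot\nabla v(x_i)\ge cm\delta^2. \tag{9}
$$

*Step 3: summing over measurements.*

Apply Step 2 to each $j=(a,b)\in E$, after normalizing the masses. For each square $Q$ that is good for $j$, give the pair $(j,Q)$ the weight $M_a^2M_b^2$. By Markov's inequality, with probability at least $0.9$ the pairs satisfying (9) carry at least half of the total weight. On this event,
$$
m\lambda_1\ge\sum_Q|\mathbf\Phi_s^\top1_{I_Q}|^2\ge c\,\delta^{-2}(m\delta^2)^2\sum_{(a,b)\in E}M_a^2M_b^2 .
$$
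The first inequality uses $\sum_Q|I_Q|\le m$. Dividing by $m$ proves the claim. $\square$

### 3.3 The comb design, Lemma 7

Throughout, $r$ is large.

*Step 1: combs.* Set
$$
s=\lceil4/\varepsilon\rceil,\qquad k=sd(6d+1)^d+1,\qquad n_0=1+4\binom{s+d}d,\qquad q=\Big\lfloor\tfrac12\Big(\frac r{kn_0^2}\Big)^{1/d}\Big\rfloor .
$$
Then $q^d\asymp r$. Choose distinct primes $q_1,\dots,q_k\in[q,2q]$.

A *comb* is a residue class $\mathcal C=z_0+q_l\mathbb Z^d\subset\mathbb Z^d$, with $1\le l\le k$. There are at most $r/n_0^2$ combs. Let $B_z$ be the open ball with center $\rho z$ and radius $3d\rho$, and put
$$
U_{\mathcal C}=\Omega\cap\bigcup_{z\in\mathcal C}B_z .
$$
The balls of one comb are disjoint. Since $d\ge2$, their period satisfies $\rho q_l\le Cr^{-\varepsilon/4}$. Hence, uniformly in $\mathcal C$,
$$
|U_{\mathcal C}\cap K|/|U_{\mathcal C}|\to|K|/|\Omega|\ge3/4. \tag{10}
$$

*Step 2: sensors.* Fix $\chi\in C_c^\infty(B(0,2d))$ equal to one on $B(0,d)$. Fix $\beta\in C_c^\infty(B(0,3d))$ equal to one on $B(0,2d)$. For each $B_z$ meeting $\Omega$ and each multi-index $\gamma$ with $|\gamma|\le s$, define
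$$
f_{z,\gamma}(x)=\xi^\gamma\chi(\xi),\qquad\beta_z(x)=\beta(\xi),\qquad\text{where }\xi=x/\rho-z .
$$

We express $f=f_{z,\gamma}$ through products of gradients. If $B_z\subset\Omega$, let $\ell(x)$ be the first coordinate of $x-\rho z$. Otherwise let $\ell$ be the signed distance to $\partial\Omega$. In both cases $\ell$ is smooth on $B_z$, with $|\ell|\le C\rho$ and uniformly bounded derivatives. The operator $D=\nabla\ell\cdot\nabla$ satisfies $D\ell=1$. Put
$$
\psi_1=\beta_z\ell,\qquad\psi_2=\ell f-\ell^2Df,\qquad\psi_3=\frac{\beta_z\ell^2}{2\rho},\qquad\psi_4=\rho\,\ell\,Df .
$$
These functions are supported in $B_z$, vanish on $\partial\Omega$, and satisfy $|\nabla^n\psi_j|\le C\rho^{1-n}$ for $n\le2$. Since $\beta_z=1$ near the support of $f$,
$$
\nabla\psi_1\cdot\nabla\psi_2+\nabla\psi_3\cdot\nabla\psi_4=D(\ell f-\ell^2Df)+\ell D(\ell Df)=f. \tag{11}
$$

Sum each of these functions over $z\in\mathcal C$. This gives $n_0-1$ functions $\psi$ for each comb, all satisfying $|\mathcal L\psi|\le C_0\rho^{-1}1_{U_{\mathcal C}}$. The sensors of the comb are
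$$
S_0=10C_0\rho^{-1}1_{U_{\mathcal C}}\qquad\text{and}\qquad S_\psi=S_0+\mathcal L\psi .
$$
They lie between $0.9S_0$ and $1.1S_0$. Since $\frac9{11}\cdot\frac34>\frac12$, (10) shows that they meet the definition of a sensor. We measure all $n_0^2$ pairs within each comb. This is a reflexive design of size $r$.

The potential of $S_\psi$ is $u_0+\psi$, where $u_0=\mathcal L^{-1}S_0$. Therefore
$$
\nabla\psi\cdot\nabla\psi'=\Phi_{\psi\psi'}-\Phi_{\psi0}-\Phi_{0\psi'}+\Phi_{00}.
$$
By (11) and the disjointness of the balls, the function
$$
F_{\mathcal C,\gamma}=\sum_{z\in\mathcal C}f_{z,\gamma} \tag{12}
$$
is a signed sum of eight components of $\Phi$ belonging to $\mathcal C$.

*Step 3: the good event.* Let $T=r^{\varepsilon/(2d)}$, and define the pseudometrics
$$
d_l(x,x')=\operatorname{dist}\big((x-x')/\rho,\ q_l\mathbb Z^d\big).
$$
Call two samples *neighbors* if $d_l\le T$ for some $l$. Given one sample, another is its neighbor with probability at most $CT^d/q^d\le Cr^{\varepsilon/2-1}$. So the probability that some sample has more than $s$ neighbors is at most
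$$
m(Cmr^{\varepsilon/2-1})^{s+1}\le r(Cr^{-\varepsilon/2})^{s+1}\le1/(2r).
$$
Assume from now on that every sample has at most $s$ neighbors, and that the samples are distinct.

*Step 4: the bound on $\lambda_1$.* Write $D_{i\mathcal C}=1+\operatorname{dist}(x_i/\rho,\mathcal C)$. By (3), the potential $u$ of any sensor of $\mathcal C$ satisfies
$$
|\nabla u(x_i)|\le C\sum_{\substack{z\in\mathcal C\\|x_i/\rho-z|\le C/\rho}}(1+|x_i/\rho-z|)^{1-d}\le CD_{i\mathcal C}^{1-d}+\frac C{\rho q^d}.
$$
The first term covers the boundedly many $z$ within distance $q_l$. The second comes from summing the others over dyadic shells.

We have $2d-2\ge d$ and $(r\rho)^{-2}=(mr)^{-1/2}$. So the entries of $\mathbf\Phi_s$ in row $i$ that belong to $\mathcal C$ have absolute value at most
$$
CD_{i\mathcal C}^{-d}+C(mr)^{-1/2}. \tag{13}
$$
The constant term contributes at most $C$ to the operator norm. Since $k$ and $n_0$ are constants, it remains to bound the matrix $(D_{i\mathcal C}^{-d})$, with $\mathcal C$ ranging over the combs of one modulus $q_l$. By Cauchy–Schwarz, its squared norm is at most
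$$
\Big(\max_i\sum_{\mathcal C}D_{i\mathcal C}^{-d-\varepsilon/2}\Big)\Big(\max_{\mathcal C}\sum_iD_{i\mathcal C}^{-d+\varepsilon/2}\Big).
$$
The first factor is bounded by a convergent sum over $\mathbb Z^d$.

For the second, cover a $d_l$-ball of radius $2^nT$ by $C2^{nd}$ sets of diameter at most $T$. Each contains at most $s+1$ samples. Since $D_{i\mathcal C}\le Cq$, the second factor is at most
$$
C+C\sum_{n\ge0:\ 2^nT\le Cq}2^{nd}(2^nT)^{-d+\varepsilon/2}\le C+CT^{-d}q^{\varepsilon/2}\le C .
$$
Thus $\lambda_1\le C$.

*Step 5: the bound on $\lambda_m$.* Fix $i$, and let $z_i$ be a lattice point nearest to $x_i/\rho$. Call $l$ *spoiled* if some sample lies in a ball $B_z$ with $z\in z_i+q_l\mathbb Z^d$ and $z\ne z_i$.

Such a sample is one of the at most $s$ neighbors of $x_i$. Each neighbor lies in at most $(6d+1)^d$ balls $B_z$. For each such $z\ne z_i$, the vector $z-z_i$ has a nonzero coordinate of size at most $C/\rho\le Cr^{3/4}<q^d$. Fewer than $d$ of our primes divide that coordinate. Hence fewer than $k$ indices are spoiled.

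Choose an unspoiled $l$, and set $\mathcal C_i=z_i+q_l\mathbb Z^d$. Every sample in $U_{\mathcal C_i}$ then lies in $B_{z_i}$. Let $J$ index those other than $x_i$. They are neighbors of $x_i$, so $|J|\le s$. With $\xi_j=x_j/\rho-z_i$, define
$$
P(\xi)=\prod_{j\in J}\frac{(\xi-\xi_j)\cdot(\xi_i-\xi_j)}{|\xi_i-\xi_j|^2}=\sum_{|\gamma|\le s}P_\gamma\xi^\gamma .
$$
Then $|P_\gamma|\le C/\pi_i$. The function $\sum_\gamma P_\gamma F_{\mathcal C_i,\gamma}$ equals one at $x_i$ and zero at every other sample. By (12), there is a vector $v_i$, supported on the measurements of $\mathcal C_i$, such that
$$
\mathbf\Phi_sv_i=e_i,\qquad|v_i|\le C/\pi_i .
$$

Any sample that chooses the comb $\mathcal C_i$ lies in $U_{\mathcal C_i}$, so at most $s+1$ samples choose it. Vectors belonging to different combs have disjoint supports. Therefore $\mathbf V=(v_1,\dots,v_m)$ is a right inverse of $\mathbf\Phi_s$ with $\|\mathbf V\|\le\sqrt{s+1}\max_i|v_i|$. It follows that
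$$
\lambda_m\ge\|\mathbf V\|^{-2}\ge c\min_i\pi_i^2.\qquad\square
$$

**Remark.** The lower bounds fail for arbitrary signed profiles. In the construction, replace $S_0$ by zero, take $\rho=r^{-3/2}$, and double $k$. The constant term in (13) disappears. Step 5 works with $C/\rho<q^{2d}$, and the proof of Lemma 8 still applies. Since now $m^2\rho^d\le1/r$, the condition number is bounded with probability at least $1-1/r$ for all $m\le r^{1-\varepsilon}$.

## 4. Conclusions

For the smooth planar problem with nonnegative interior sensors, the linear relation between $m$ and $r$ suggested in [1] fails in the fine-mesh limit. For reflexive designs, the correct threshold is $r^{3/5}$. Theorem 1 gives the optimal trade-off between sample size, conditioning and failure probability in every dimension $d\ge2$, for large $m\le r^{1-\varepsilon}$ and $1/r\le\eta\le1/2$.

Two questions remain open. Without reflexivity, our results place the planar exponent between $3/5$ and $2/3$ but do not determine it. We also do not know whether the lower bound in Theorem 1(a) is attained when $m$ is proportional to $r$.

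## Appendix. Proof of Lemma 3

Write $T_hS=|h|^{-1}\big(\nabla u(\cdot+h)-\nabla u\big)$. The claim is trivial if $\alpha\le C'\|S\|_1$, so assume the opposite, with $C'$ large. By (3), the part of $S$ outside $3B$ contributes at most $C\|S\|_1\le\alpha/2$ to $|T_hS|$ on $B$. We may therefore assume that $S$ is supported in $3B$.

Take the Calderón–Zygmund decomposition $S=g+\sum_Qb_Q$ at height $\alpha$ [16, Ch. I–II]. Each $b_Q$ has mean zero and is supported in a cube $Q$, and
$$
\|g\|_2^2\le C\alpha\|S\|_1,\qquad\sum_Q|Q|\le\|S\|_1/\alpha,\qquad\sum_Q\|b_Q\|_1\le2\|S\|_1 .
$$
Since $C'$ is large, the cubes lie in $4B$. By (5), $\|T_hg\|_{L^2(B)}\le C\|g\|_2$. Chebyshev's inequality gives the required bound for $g$.

Let $Q$ have center $z$ and diameter $\delta$. By (3) and the mean-zero property,
$$
|\nabla^n\mathcal L^{-1}b_Q(x)|\le C\delta\|b_Q\|_1|x-z|^{1-d-n}\qquad(|x-z|\ge\delta,\ n=1,2). \tag{14}
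$$
Remove the balls $B(z,4\delta)$ and $B(z-h,4\delta)$, and split the rest of $B$ into two regions.

- Where $|x-z|\ge2|h|$, apply (14) with $n=2$ along the segment from $x$ to $x+h$. This gives $|T_hb_Q|\le C\delta\|b_Q\|_1|x-z|^{-d-1}$, whose integral is at most $C\|b_Q\|_1$.
- The region $|x-z|<2|h|$ is empty unless $|h|>2\delta$. In it, both $x$ and $x+h$ lie in the annulus $4\delta\le|\cdot-z|\le3|h|$. By (14) with $n=1$, the integral of $|T_hb_Q|$ is at most $C\|b_Q\|_1(\delta/|h|)\log(|h|/\delta)\le C\|b_Q\|_1$.

The removed balls have total measure at most $C\|S\|_1/\alpha$. Outside them, $\sum_Q|T_hb_Q|$ has integral at most $C\|S\|_1$. Markov's inequality completes the proof. $\square$
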